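\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[Topology of manifolds with snowflake MDS]{On the topology of closed Riemannian manifolds whose multidimensional scaling is a $1/2$-snowflake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multidimensional scaling (MDS) maps a product of round spheres into $\ell^2$ as a $1/2$-snowflake. We prove a topological converse. Let $M$ be a closed connected smooth Riemannian manifold with a sampling measure of full support. Its MDS map is never H\"older with an exponent above $1/2$. If it is $1/2$-H\"older, then $M$ is orientable, the centre of $\pi_1(M)$ has finite index, and either $M$ is simply connected or a finite cover of $M$ fibres over the circle. Consequently, a closed manifold of dimension at most three has a metric whose MDS map is a $1/2$-snowflake if and only if it is diffeomorphic to a product of spheres. No such metric exists on $\mathbb{RP}^n$ with $n\ge2$, or on an aspherical manifold that is not a homotopy torus. No genericity, analyticity or regularity of the cut locus is assumed.
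\end{abstract}
\maketitle

\section{Introduction}
Suppose that all we know about a space is the table of distances between finitely many of its points. Classical \emph{multidimensional scaling} (MDS) turns this table into a configuration in a Euclidean space, and is widely used for that purpose in manifold learning. It is exact for Euclidean data. For the geodesic distance of a closed manifold it is not, and the error survives when the sample grows. On the circle the limit is a fractal curve in a Hilbert space \cite{ABK,KST}. The purpose of this paper is to find out which manifolds can behave as the circle does.

\subsection{Snowflakes produced by MDS}
Let $M$ be a closed connected $C^\infty$ Riemannian manifold of dimension $n\ge1$, with distance $d$, and let $\mu$ be a Borel probability measure of full support. Let $\mathcal K$ be the integral operator on $L^2(M,\mu)$ with kernel $-d^2/2$, let $P$ be the orthogonal projection onto functions of mean zero, and put $T=P\mathcal KP$. The \emph{MDS map} is
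\[
\cM(x)=\Bigl(\sqrt{\lambda_j^+}\,\phi_j^+(x)\Bigr)_{j\ge1},
\]
where $\lambda_j^+$ are the positive eigenvalues of $T$ and $\phi_j^+$ are corresponding continuous orthonormal eigenfunctions. It is the limit of the MDS configurations of finite samples \cite{KST,LM}. The number $\|\cM(x)-\cM(y)\|_2\in[0,\infty]$ does not depend on the choice of eigenfunctions. We call $\cM$ a \emph{$1/2$-snowflake} if
\[
C^{-1}d(x,y)\le\|\cM(x)-\cM(y)\|_2^2\le C\,d(x,y)\qquad\text{for all }x,y\in M,
\]
and \emph{$1/2$-H\"older} if the upper bound holds.

Kroshnin, Stepanov and Trevisan \cite{KST} and Lim and M\'emoli \cite{LM} proved that the MDS map of a round sphere, with its normalized volume, is a $1/2$-snowflake. The same holds for Riemannian products of round spheres \cite{KST,MS}, and it is suggested in \cite{KST} that snowflakes are a usual outcome of MDS. Ma and Stepanov \cite{MS} then found that the MDS map of the round $\mathbb{RP}^n$, for odd $n>1$, does not even take values in $\ell^2$. They ascribed the contrast with spheres to global topology. All these results are computations for particular symmetric metrics. They leave open whether another metric on the same manifold would behave differently.

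\subsection{Questions and results}
This leads to two questions.
\begin{itemize}
\item[(Q1)] Can the MDS map of a closed manifold be more regular than that of a sphere?
\item[(Q2)] Which closed manifolds carry a metric whose MDS map is a $1/2$-snowflake?
\end{itemize}
The answer to (Q1) is negative (Proposition~\ref{prop:exponent}). Our main result, Theorem~\ref{thm:main}, concerns (Q2). \emph{If the MDS map is $1/2$-H\"older for some smooth metric and some measure of full support, then $M$ is orientable, the centre of $\pi_1(M)$ has finite index, and either $M$ is simply connected or a finite cover of $M$ fibres over the circle.} In particular $\pi_1(M)$ is trivial or infinite.

This settles (Q2) for $n\le3$: the manifolds in question are exactly those diffeomorphic to products of spheres (Corollary~\ref{cor:low}). For $n=4$, those that are not simply connected are finitely covered by products of spheres. In every dimension the aspherical ones are homotopy tori (Corollary~\ref{cor:asph}). So no choice of metric or measure produces a $1/2$-snowflake on $\mathbb{RP}^n$ with $n\ge2$, on a lens space other than the sphere, or on a hyperbolic manifold.

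The result also applies to the finite algorithm. Let $M$ violate the conclusion of Theorem~\ref{thm:main}, and let $\Sigma_k$ be any finite samples converging to $M$ in the Hausdorff distance. If $\cM_k$ are their MDS maps, built from all positive eigenvalues, then by Lemma~\ref{lem:H}
\[
\max_{x\ne y\in\Sigma_k}\frac{\|\cM_k(x)-\cM_k(y)\|^2}{d(x,y)}\longrightarrow\infty .
\]

We do not answer (Q2) completely for $n\ge4$. We obtain no restriction on simply connected manifolds, and we do not exclude torsion in an infinite fundamental group. Exponents below $1/2$ are not studied.

The closest earlier topological obstruction that we know is due to Hjorth, Kokkendorff and Markvorsen \cite{HKM}: a closed manifold of dimension at least two whose distance has negative type is simply connected. Zhou \cite{Zhou} relates the signs of the Fourier coefficients of distance kernels on flat tori to Voronoi facets, and \cite{KMS} relates the signature of $T$ to pseudo-Euclidean embeddings. These works concern signs of eigenvalues, whereas our hypothesis is a regularity condition.

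Our proof does not compute any spectrum. The H\"older bound represents the jumps of the derivative of $d^2$ as scalar products of bounded vectors. We apply to them two known ideas: Grothendieck's interchange of iterated limits \cite{Gr}, and the fact that dense incidence matrices without $4$-cycles have large factorization norm (see \cite{BHT}). We deduce that the part of the cut locus separating homotopy classes lies locally in finitely many smooth hypersurfaces $\{f(x)+h(y)=0\}$. These persist when $x$ moves, which controls $\pi_1(M)$. They also define foliations, to which we apply arguments going back to \cite{BH} and \cite{Sch}.

\section{Notation and preliminaries}
Put $E=d^2/2$. Tangent spaces at nearby points are identified by charts. We use MDS only through the following condition, which does not involve a measure.
\begin{itemize}
\item[(H)] There are maps $\cM,\cN$ from $M$ to Hilbert spaces and a constant $C$ such that, for all $x,y\in M$,
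\end{itemize}
\[
d^2(x,y)=\|\cM(x)-\cM(y)\|^2-\|\cN(x)-\cN(y)\|^2,\qquad \|\cM(x)-\cM(y)\|^2\le C\,d(x,y).
\]

\begin{lemma}\label{lem:H}
Condition \textup{(H)} holds if the MDS map is $1/2$-H\"older. It also holds if the MDS maps $\cM_k$ of finite samples $\Sigma_k\to M$ are $1/2$-H\"older with a common constant.
\end{lemma}
\begin{proof}
The coordinates of $\cM$ have mean zero, so a $1/2$-H\"older MDS map is a continuous map into $\ell^2$. Let $k_T$ be the kernel of $T$. The continuous kernel $\ip{\cM(x)}{\cM(y)}-k_T(x,y)$ defines a nonnegative operator. Since $\mu$ has full support, it is a positive semidefinite kernel, and so equals $\ip{\cN(x)}{\cN(y)}$ for some $\cN$. Now use $k_T(x,x)+k_T(y,y)-2k_T(x,y)=d^2(x,y)$.

The same argument gives maps $\cN_k$ on $\Sigma_k$, which we centre. Compose $\cM_k$ and $\cN_k$ with a nearest point map $M\to\Sigma_k$, and pass to the ultraproducts of the Hilbert spaces.
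\end{proof}

Under (H), the maps $A=(\cM,\cN)$ and $B=(-\cM,\cN)$ are $1/2$-H\"older, and
\begin{equation}\label{eq:AB}
E(x',y')-E(x',y)-E(x,y')+E(x,y)=\ip{A(x')-A(x)}{B(y')-B(y)}.
\end{equation}

\subsection{Review on cut loci}
A \emph{segment} is a minimizing geodesic $\gamma\colon[0,1]\to M$. Let $G(x,y)$ be the compact set of segments from $x$ to $y$, and put
\[
v_\gamma=\dot\gamma(0),\qquad w_\gamma=-\dot\gamma(1).
\]
Each of these vectors has length $d(x,y)$ and determines $\gamma$. The \emph{jump} of distinct $\gamma_1,\gamma_2\in G(x,y)$ is $(\xi,\eta)=(v_1-v_2,w_1-w_2)$, where $v_i=v_{\gamma_i}$ and $w_i=w_{\gamma_i}$. Equality of lengths gives
\begin{equation}\label{eq:jump}
\ip{v_1}{\xi}=-\ip{v_2}{\xi}=|\xi|^2/2,\qquad \ip{w_1}{\eta}=-\ip{w_2}{\eta}=|\eta|^2/2 .
\end{equation}
Two-element subsets of $G(x,y)$ are \emph{translates} of each other if, suitably ordered, they have the same jump. For a compact $G\subset G(x,y)$ put
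\[
S_G(a,b)=\max_{\gamma\in G}\bigl(\ip{v_\gamma}{a}+\ip{w_\gamma}{b}\bigr).
\]

Near $z=(x,y)$ the function $E$ is the minimum of the smooth functions $q_m(x',y')=d^2(x',m)+d^2(m,y')$, where $m$ ranges over a small compact neighbourhood of the midpoints of the segments in $G(z)$. If $m$ is the midpoint of $\gamma$, then $\nabla q_m(z)=-(v_\gamma,w_\gamma)$. This gives the first two of the following four facts.

\smallskip\noindent\textbf{(F1)}
The one-sided derivative of $E$ at $z$ in the direction $(a,b)$ is $-S_{G(z)}(a,b)$. If $z_k\to z$, then every limit of segments in $G(z_k)$ lies in $G(z)$. If moreover $z_k$ approaches $z$ from the direction $(a,b)$, then such a limit attains the maximum $S_{G(z)}(a,b)$.

\smallskip\noindent\textbf{(F2)}
Suppose that $\gamma_1,\gamma_2\in G(z)$ have jump $(\xi,\eta)$, and that
\begin{equation}\label{eq:sign}
\ip{v_\gamma}{\xi}\,\ip{w_\gamma}{\eta}>0\qquad\text{for all }\gamma\in G(z).
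\end{equation}
Call a segment with endpoints near $z$ \emph{positive} or \emph{negative} according to the sign of $\ip{v_\gamma}{\xi}$. Let $E^\pm$ be the minimum of $q_m$ over $m$ near the midpoints of the segments in $G(z)$ of sign $\pm$. Near $z$ the Lipschitz function $\rho=E^--E^+$ increases at a definite rate in the directions $(\xi,0)$ and $(0,\eta)$. A segment of sign $\pm$ occurs exactly where $\pm\rho\ge0$. So the \emph{wall} $W=\{\rho=0\}$, on which both signs occur, is a Lipschitz graph in each of these two directions.

\smallskip\noindent\textbf{(F3)}
We call $(x,y)$ a \emph{cleave pair} if it is joined by exactly two segments and is conjugate along neither. Near such a pair $E=\min(E_1,E_2)$ with smooth $E_i$. The nearby pairs with several segments are all cleave pairs, and form the smooth hypersurface $\{E_1=E_2\}$, to which the jump is normal. For each $x$, the cut points $y$ of $x$ for which $(x,y)$ is not a cleave pair form a set of Hausdorff dimension at most $n-2$; see \cite[theorem~2.2]{AG} and the earlier work cited there. Hence, if a Lipschitz hypersurface consists of points joined to $x$ by several segments, then almost all of its points form cleave pairs with $x$.

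\smallskip\noindent\textbf{(F4)}
An \emph{edge} of $G(x,y)$ is a two-element subset that is the set of all maximizers of $\ip{v_\gamma}{u}$ for some $u\in T_xM$. We say that $u$ \emph{exposes} it. Let $n\ge2$, let $G(x,y)=G'\sqcup G''$ with compact parts, and let an open convex set $\mathcal U\subset T_xM$ contain vectors $v_\gamma$ from both parts. Then some $u\in\mathcal U$ exposes an edge meeting both parts.

Indeed, $S_{G'}(\cdot,0)-S_{G''}(\cdot,0)$ takes both signs on $\mathcal U$, so its zero set there has positive $\mathcal H^{n-1}$ measure. The set where a convex function has a subdifferential of dimension at least two is $\mathcal H^{n-1}$-null \cite{AK}. Finally, three points of a sphere are never collinear.

\section{The cut locus of manifolds with H\"older MDS map}
For a compact $G\subset G(x,y)$ put
\[
Q_G(a,b)=S_G(a,0)+S_G(0,b)-S_G(a,b).
\]
This vanishes identically if $G$ is a single segment, while $Q_G(v_1,w_2)>0$ if $G$ contains distinct $\gamma_1,\gamma_2$. Under (H), fact (F1) and \eqref{eq:AB} give
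\begin{equation}\label{eq:Q}
Q_{G(x,y)}(a,b)=\lim_{\eps\downarrow0}\Bigl\langle\frac{A(\exp_x\eps a)-A(x)}{\sqrt\eps},\frac{B(\exp_y\eps b)-B(y)}{\sqrt\eps}\Bigr\rangle .
\end{equation}

\begin{proposition}\label{prop:exponent}
The MDS map of a closed Riemannian manifold of positive dimension is not H\"older with any exponent $\alpha>1/2$.
\end{proposition}
\begin{proof}
Otherwise (H) holds with $A$ and $B$ both $\alpha$-H\"older, so the limit in \eqref{eq:Q} is always zero. But by (F1), a point farthest from $x$ is joined to $x$ by at least two segments.
\end{proof}

For the rest of this section we assume (H) and $n\ge2$.

\begin{lemma}\label{lem:DL}
Let $x_i\to x$ and $y_j\to y$. Pass to subsequences so that the iterated Hausdorff limits
\[
G'=\lim_i\lim_jG(x_i,y_j),\qquad G''=\lim_j\lim_iG(x_i,y_j)
\]
exist. If one of these subsets of $G(x,y)$ has exactly two elements, then the other is a translate of it.
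\end{lemma}
\begin{proof}
Fix $a$ and $b$. By \eqref{eq:Q}, we have $Q_{G(x_i,y_j)}(a,b)=\ip{\alpha_i}{\beta_j}$ for bounded sequences $\alpha_i,\beta_j$ in an ultrapower of the Hilbert space. Both iterated limits of these numbers equal the scalar product of weak limit points of the two sequences. Hence $Q_{G'}=Q_{G''}$.

Say that $G'$ has two elements, with jump $(\xi,\eta)$. Then
\[
2Q_{G'}(a,b)=|\ip{\xi}{a}|+|\ip{\eta}{b}|-|\ip{\xi}{a}+\ip{\eta}{b}|.
\]
In particular $G''$ is not a single segment. Take $\gamma\in G''$, put $a=Nv_\gamma$ and let $N\to\infty$. Then $Q_{G''}(a,b)$ tends to $S_{G''}(0,b)-\ip{w_\gamma}{b}$, which is not identically zero. Therefore $s_\gamma=\sgn\ip{\xi}{v_\gamma}$ is nonzero, and
\[
S_{G''}(0,b)-\ip{w_\gamma}{b}=\tfrac12\bigl(|\ip{\eta}{b}|-s_\gamma\ip{\eta}{b}\bigr)\qquad\text{for all }b.
\]
So $w_\gamma-s_\gamma\eta/2$ does not depend on $\gamma$. Thus $G''=\{\gamma_+,\gamma_-\}$ with $s_{\gamma_\pm}=\pm1$ and $w_{\gamma_+}-w_{\gamma_-}=\eta$. By symmetry $v_{\gamma_+}-v_{\gamma_-}=\pm\xi$, and the sign is $+$ by the definition of $s_\gamma$.
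\end{proof}

The next lemma says that the cleave hypersurface has vanishing rotational curvature in the sense of \cite{PS}.

\begin{lemma}\label{lem:cleave}
Near any cleave pair, the cleave pairs form the set $\{f(x)+h(y)=0\}$, where $f$ and $h$ are smooth functions without critical points.
\end{lemma}
\begin{proof}
Near a cleave pair $(x_0,y_0)$ write $2E=E_1+E_2-|\rho|$ with $\rho=E_2-E_1$. Choose centred coordinates $x=(s,a)$ and $y=(t,b)$ with $s=\rho(x,y_0)$ and $t=-\rho(x_0,y)$. By Taylor's formula,
\[
\eps^{-2}\rho\bigl((\eps^2s,\eps a),(\eps^2t,\eps b)\bigr)\to s-t+\beta(a,b)\qquad(\eps\to0),
\]
where the bilinear form $\beta$ is $\partial_a\partial_b\rho(x_0,y_0)$. We claim that $\beta=0$.

Suppose that $\beta(a_0,b_0)=1$. For integers $1\le p,q\le m$ and $1\le s,t\le2m^2$, apply \eqref{eq:AB} to
\[
x=(\eps^2s,\eps pa_0),\quad x'=(\eps^2(s+1),\eps pa_0),\quad y=(\eps^2t,\eps qb_0),\quad y'=(\eps^2(t+1),\eps qb_0).
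\]
Divide by $\eps^2$ and let $\eps\to0$. The smooth term $E_1+E_2$ contributes nothing. With $r=s-t+pq$, the limit is $\frac12(|r+1|+|r-1|-2|r|)$, which equals $1$ if $r=0$ and $0$ otherwise. So the matrix $I$ of order $2m^3$, with entry $1$ in row $(s,p)$ and column $(t,q)$ exactly when $t=s+pq$, is a limit of matrices of scalar products of vectors bounded independently of $m$. Its trace norm is therefore $O(m^3)$.

On the other hand, $I$ has $e\ge m^4$ ones. Each row and each column has at most $m$ of them, and two distinct rows have at most one in common. In Schatten norms this gives $\|I\|_2^2=e$ and $\|I\|_4^4\le2me$. By H\"older's inequality,
\[
\|I\|_1\ge\|I\|_2^3/\|I\|_4^2\ge e/\sqrt{2m}\ge m^{7/2}/\sqrt2 .
\]
This contradiction proves the claim.

The claim holds at every cleave pair. It says that the direction of $d_x\rho(x,y)$ does not change when $y$ moves in $\{\rho(x,\cdot)=0\}$. Write $\{\rho=0\}$ as a graph $t=\psi(x,b)$ and put $f=\psi(\cdot,0)$. Then $d_x\psi$ is a nonzero multiple of $df$, so locally $\psi$ is a function of $(f(x),b)$. Solving the equation of the graph for $f(x)$ gives $h$.
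\end{proof}

For a smooth metric the cleave pairs of a wall may form infinitely many components. We now show that the local products of Lemma~\ref{lem:cleave} fit together across the other points.

\begin{lemma}\label{lem:wall}
Let $z_0=(x_0,y_0)$, and let $\gamma_1,\gamma_2\in G(z_0)$ with jump $(\xi,\eta)$ satisfy \eqref{eq:sign}. Suppose that there are cleave pairs $(x_0,y_k)\to z_0$ whose two segments converge to $\gamma_1$ and $\gamma_2$. Then there are smooth functions $f,h$, with $\nabla f(x_0)=\xi$ and $\nabla h(y_0)=\eta$, such that for $(x,y)$ near $z_0$ a segment of sign $\pm$ occurs in $G(x,y)$ if and only if $\pm(f(x)+h(y))\ge0$.
\end{lemma}
\begin{proof}
Choose coordinates $y=(t,\omega)$ with $\partial_t=\eta$ at $y_0$. By (F2) there are neighbourhoods $U$ of $x_0$ and $V=J\times\Omega$ of $y_0$, with $J$ an interval and $\Omega$ a ball, in which $W$ is the graph $t=\psi(x,\omega)$ of a Lipschitz function on $U\times\Omega$. We may assume that $|\ip{v_\gamma}{\xi}|$ is bounded away from zero for segments from $U$ to $V$.

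Fix a large $k$, write $y_k=(t_*,\omega_*)$ and put $f=t_*-\psi(\cdot,\omega_*)$. By (F3), $f$ is smooth near $x_0$, and the direction of $\nabla f(x_0)$ is close to that of $\xi$. Shrinking $U$ but not $V$, we may assume that $U$ is a box in coordinates that include $f$, and that
\begin{equation}\label{eq:fsign}
\text{the sign of each segment $\gamma$ from $U$ to $V$ is the sign of }df(v_\gamma).
\end{equation}

Fix a level set $X$ of $f$ in $U$ and a path $\omega(\tau)$, $0\le\tau\le1$, in $\Omega$ with $\omega(0)=\omega_*$. Let $O_\tau$ be the open set of points of $X$ near which $\psi(\cdot,\omega(\tau))|_X$ is constant. Thus $O_0=X$. We prove two properties of these sets.

\smallskip
(i) \emph{Every nonempty open $D\subset O_\tau$ has a nonempty open subset that lies in $O_{\tau'}$ for all $\tau'$ near $\tau$.}

We may assume that $D\times\{y\}\subset W$ for some $y=(t,\omega(\tau))$. By (F3) there is a cleave pair $(x,y)$ with $x\in D$. Near it, Lemma~\ref{lem:cleave} gives $W=\{f'+h'=0\}$. Near $x$ the hypersurface $X$ is a level set of $f'$, and (i) follows.

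\smallskip
(ii) \emph{If $x\in O_{\tau_j}$ for all $j$ and $\tau_j\to\tau$, then $x\in O_\tau$.}

Let $y'_j\to y$ be the points of $V$ above $\omega(\tau_j)$ and $\omega(\tau)$ with $(x,y'_j)\in W$ and $(x,y)\in W$. If $x\notin O_\tau$, there are $x_i\to x$ in $X$ with $(x_i,y)\notin W$. We may assume that all segments in all the sets $G(x_i,y)$ have the same sign. This condition is open in $x_i$. For each $j$, almost every point of a neighbourhood of $x$ in $X$ forms a cleave pair with $y'_j$, which lies in $W$ and has a jump whose first component is normal to $X$. After perturbing the $x_i$, we may assume that $(x_i,y'_j)$ is such a pair for each fixed $j$ and all large $i$.

Pass to subsequences. Then $\lim_j\lim_iG(x_i,y'_j)$ consists of two segments whose jump has first component parallel to $\nabla f(x)$. By Lemma~\ref{lem:DL}, the same is true of $\lim_i\lim_jG(x_i,y'_j)$. By \eqref{eq:jump} and \eqref{eq:fsign}, the two segments of the latter limit have opposite signs. This contradicts the choice of the $x_i$.

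\smallskip
By (ii), $\beta(x)=\max\{\tau:x\in O_\tau\}$ exists. Since the sets $O_\tau$ are open, every point of $X$ is a local minimum of $\beta$. Let $D\subset X$ be nonempty and open. By Baire's theorem, there are an integer $m$ and an open set $\emptyset\ne D'\subset D$ of diameter less than $1/m$, in which the points that minimize $\beta$ on their $1/m$-neighbourhood are dense. At all these points $\beta$ has the same value $\beta_0$. If $\beta_0<1$, then (i), applied to $D'\cap O_{\beta_0}$, gives an open subset of $D'$ on which $\beta>\beta_0$. This is impossible. Hence $O_1$ is dense in $X$.

The level set and the path were arbitrary, and $\psi$ is smooth near the cleave pairs of $W$. So $d_x\psi$ vanishes on $\ker df$ at all cleave pairs, and hence almost everywhere by (F3). Being Lipschitz, $\psi$ is a function of $(f(x),\omega)$. As $\rho$ is strictly monotone in the direction $(\xi,0)$, it follows that $W=\{f(x)+h(y)=0\}$ near $z_0$ for some $h$, and that $f+h$ has the sign of $\rho$.

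Every slice $\{x:(x,y)\in W\}$ contains a point forming a cleave pair with $y$, and $W$ is smooth near that pair. Hence $h$ is smooth. At the pairs $(x_0,y_k)$ the jump is a positive multiple of $(\nabla f,\nabla h)$. Letting $k\to\infty$ and rescaling $f$ and $h$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:edge}
Every edge $\{\gamma_1,\gamma_2\}$ of $G(x,y)$ satisfies the hypotheses of Lemma~\ref{lem:wall}. If $(\xi,\eta)$ is its jump, then every edge on which $\ip{v_\gamma}{\xi}$ or $\ip{w_\gamma}{\eta}$ takes both signs is a translate of it.
\end{lemma}
\begin{proof}
Choose small neighbourhoods of $\gamma_1$ and $\gamma_2$, and say that the segments in them have type $1$ and type $2$. Suppose that $G(z')$ consists of segments of these two types and contains both. By \eqref{eq:jump}, any two of its segments of different types satisfy \eqref{eq:sign}. By (F2) and (F3), some such two are a limit of cleave pairs as required. So Lemma~\ref{lem:wall} applies at $z'$. This proves the lemma if $G(x,y)$ has only two elements. Otherwise, let $u\neq0$ expose the edge.

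\smallskip\emph{Step 1: a hypersurface through $y$.}
Consider the points $\exp_x(s(u+r\xi))$ with $|r|\le\delta$ and $0<s<s_0$. For $r>0$, a maximizer of $\ip{v_\gamma}{u+r\xi}$ over $G(x,y)$ satisfies $\ip{v_\gamma}{\xi}\ge\ip{v_1}{\xi}>0$, and similarly for $r<0$. So, by (F1), we can choose $\delta$ and then $s_0$ so small that all segments from these points to $y$ have type $1$ or $2$, with only type $1$ for $r=\delta$ and only type $2$ for $r=-\delta$.

Fix $s$. Both types occur for some value of $r$, by connectedness. By (F1), only type $1$ occurs just above such a value, and only type $2$ just below it. Hence this value $r(s)$ is unique, and so it is continuous in $s$. Also $r(s)\to0$ as $s\to0$. We obtain a curve $x(s)\to x$ with $G(x(s),y)\to\{\gamma_1,\gamma_2\}$.

Lemma~\ref{lem:wall} applies at each $(x(s),y)$. It shows that the germ at $y$ of the set of $y'$ for which both types occur in $G(x(s),y')$ is a smooth hypersurface, and is locally constant in $s$. So it is a fixed germ $Y$, and letting $s\to0$ shows that $T_yY=\eta^\perp$. By (F3) we can choose points $x_i\to x$, on the walls and close to the curve, such that the $(x_i,y)$ are cleave pairs, their segments tend to $\gamma_1,\gamma_2$, and the germ at $y$ of the cut locus of $x_i$ is $Y$.

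\smallskip\emph{Step 2: the edge has many translates.}
Let $b\perp\eta$, and let $y_j\to y$ in $Y$ from the direction $b$. Then $\lim_i\lim_jG(x_i,y_j)=\{\gamma_1,\gamma_2\}$. By Lemma~\ref{lem:DL} and (F1),
\begin{equation}\label{eq:star}
\text{the maximizers of $\ip{w_\gamma}{b}$ over $G(x,y)$ include a translate of the edge.}
\end{equation}
The two vectors $w$ of a translate have the same projection to $\eta^\perp$, of length $\ell=(d^2(x,y)-|\eta|^2/4)^{1/2}$. Take for $b$ the projection of any $w_\gamma$. Then \eqref{eq:star} gives $|b|^2\le\ell|b|$. Thus all the projections have length at most $\ell$. It follows that $\ip{w_\gamma}{\eta}\ne0$ on $G(x,y)$, and that $\gamma_1,\gamma_2$ are the only maximizers of $\ip{w_\gamma}{w_1+w_2}$.

So the reversed segments form an edge of $G(y,x)$, and Steps 1 and 2 also hold with $x$ and $y$ interchanged. In particular $\ip{v_\gamma}{\xi}\ne0$ on $G(x,y)$, and the cleave pairs $(x,y_k)$ required in Lemma~\ref{lem:wall} exist.

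\smallskip\emph{Step 3: signs.}
Let $b=b'+\lambda\eta$ with $b'\perp\eta$ and $\lambda>0$. By \eqref{eq:star}, some maximizer of $\ip{w_\gamma}{b'}$ has $\ip{w_\gamma}{\eta}>0$. Hence all maximizers of $\ip{w_\gamma}{b}$ have $\ip{w_\gamma}{\eta}>0$. The case $\lambda<0$ is similar. Now take an edge on which $\ip{w_\gamma}{\eta}$ takes both signs. By Step 2 it is the set of maximizers of $\ip{w_\gamma}{b}$ for some $b$, and we must have $b\perp\eta$. By \eqref{eq:star} it is a translate of $\{\gamma_1,\gamma_2\}$. The same holds for $\ip{v_\gamma}{\xi}$.

Thus along any edge either both signs change or neither does. The product $\ip{v_\gamma}{\xi}\ip{w_\gamma}{\eta}$ is nonzero on $G(x,y)$ and positive at $\gamma_1$. If it were negative somewhere, (F4) would give an edge along which it changes sign. This proves \eqref{eq:sign}.
\end{proof}

In particular, no pair is joined by exactly three segments. Indeed, any two of them would form an edge, and Lemma~\ref{lem:edge} would make two of these three edges translates of each other. The next proposition collects what we need about the cut locus.

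\begin{proposition}\label{prop:local}
Every $z_0=(x_0,y_0)$ has a neighbourhood $U\times V$, a product of coordinate balls, with smooth functions $F_i(x,y)=f_i(x)+h_i(y)$, $1\le i\le m$, vanishing at $z_0$, where $m\ge0$. For each segment $\gamma$ from $U$ to $V$ the signs $\sigma_i(\gamma)=\sgn dh_i(w_\gamma)$ are nonzero, and the following hold.
\begin{enumerate}[\rm(a)]
\item At each point the vectors $\nabla f_i$ are nonzero and pairwise nonparallel, and so are the vectors $\nabla h_i$.
\item $G(z)$ contains a segment with $\sigma_i=\pm1$ if and only if $\pm F_i(z)\ge0$.
\item Every sign vector $\sigma(\gamma)=(\sigma_i(\gamma))_i$ that occurs already occurs in $G(z_0)$. Segments with the same sign vector are homotopic through paths from $U$ to $V$.
\item There is a continuous map $x\mapsto y(x)$ near $x_0$, with $y(x_0)=y_0$, such that $F_i(x,y(x))=0$ for all $i$.
\end{enumerate}
\end{proposition}
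\begin{proof}
Call an edge of $G(z_0)$ \emph{essential} if its segments are not homotopic. Homotopy classes are open and closed in $G(z_0)$, so a convergent sequence of essential edges tends to two distinct segments. By \eqref{eq:jump} and Lemma~\ref{lem:edge}, the late terms of such a sequence are translates of each other. Hence there are finitely many essential edges up to translation. Let $(\xi_i,\eta_i)$ be the jumps of representatives. By the same lemma the $\xi_i$ are pairwise nonparallel, and so are the $\eta_i$. Lemmas~\ref{lem:wall} and~\ref{lem:edge} provide $f_i,h_i$ satisfying (a) and (b).

Suppose that two nonhomotopic segments in $G(z_0)$ have the same sign vector $\sigma$. By \eqref{eq:sign} their vectors $v$ lie in $\mathcal U=\{u:\sigma_i\ip{u}{\xi_i}>0\text{ for all }i\}$. By (F4) some $u\in\mathcal U$ exposes an essential edge. Then $u\perp\xi_i$ for some $i$, a contradiction. Since every segment from $U$ to $V$ is close to one in $G(z_0)$, this proves (c).

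For (d), let $(\eta_j)_{j\in J}$ be a basis of the span of all the $\eta_i$. Solve $F_j(x,y(x))=0$, $j\in J$, by the implicit function theorem. Suppose that $F_l(x,y(x))\ne0$ has sign $s$, and write $\eta_l=\sum_{j\in J}a_j\eta_j$. Perturb $y(x)$ so that $F_l$ keeps its sign, while $F_j\neq0$ and $sa_jF_j\le0$ for all $j\in J$. By (b) and (c), some $\gamma\in G(z_0)$ satisfies $s\ip{w_\gamma}{\eta_l}>0$ and $sa_j\ip{w_\gamma}{\eta_j}\le0$ for all $j\in J$. This is absurd.
\end{proof}

\section{Topology of manifolds with H\"older MDS map}
Until Theorem~\ref{thm:main} we keep assuming (H) and $n\ge2$.

\subsection{Orientation and the fundamental group}
\begin{lemma}\label{lem:orient}
The manifold $M$ is orientable.
\end{lemma}
\begin{proof}
Otherwise take a shortest orientation-reversing closed curve. It is a closed geodesic. Let $x,y$ divide it into halves $\gamma_1,\gamma_2$ of equal length. Any path from $x$ to $y$ forms an orientation-reversing loop with one of the halves, so $G(x,y)=\{\gamma_1,\gamma_2\}$. One period of the geodesic lifts to a minimizing geodesic in the orientation cover, so the halves contain no conjugate points. Hence $(x,y)$ is a cleave pair, with $v_2=-v_1$ and $w_2=-w_1$.

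Let $L_i\colon T_yM\to T_xM$ be the derivative of $v_i$ with respect to $y$. It is the inverse of the differential of $\exp_x$ at $v_i$. By the Gauss lemma, both $L_i$ send $w_1$ to $-v_1$ and $w_1^\perp$ to $v_1^\perp$. By Lemma~\ref{lem:cleave}, the direction of $v_1-v_2$ does not change when $y$ moves along the cut locus of $x$. So $L_1-L_2$ also sends $w_1^\perp$ into $\R v_1$. Therefore $L_1=L_2$. But $L_i$ transports orientation along $\gamma_i$, as there are no conjugate points, and these two transports are opposite.
\end{proof}

Let $\Gamma=\pi_1(M)$ act on the universal cover $\tM$, and let $g\in\Gamma\setminus\{1\}$. Call $(x,y)\in\tM\times\tM$ a \emph{$g$-pair} if it projects to a cleave pair whose segments $\gamma_1,\gamma_2$, lifted so as to end at $y$, start at $x$ and $gx$ respectively. Its \emph{normal} is $\nu=\xi/|\xi|$, where $\xi=v_1-v_2$ is regarded as a vector at $x$. Let $\cB_g$ be the closure of the set of triples $(x,\nu,y)$ given by $g$-pairs. The projection $\pi\colon\cB_g\to\tM$, $\pi(x,\nu,y)=x$, is proper, because $y$ is within distance $\diam M$ of $x$.

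\begin{lemma}\label{lem:cover}
If $\cB_g$ is nonempty, it is a finite disjoint union of open and closed subsets, called \emph{sheets}, over each of which all fibres of $\pi$ are nonempty and connected. On each sheet $\nu$ is a smooth function of $x$ alone, and the distribution $\nu^\perp$ is integrable.
\end{lemma}
\begin{proof}
Let $(x_0,\nu_0,y_0)\in\cB_g$, and lift Proposition~\ref{prop:local} to a neighbourhood of $z_0=(x_0,y_0)$. By (c), the two segments of a $g$-pair in this neighbourhood have different signs $\sigma_i$ for some $i$. By (b), $F_i$ then vanishes on all nearby cleave pairs, so $\nu=\pm\nabla f_i/|\nabla f_i|$. By (a) this index $i$ is unique. If $\nu$ is close to $\nu_0$, then $i$ and the sign are determined by $\nu_0$. After renumbering and changing the sign of $F_1$, we have $\nu=\nabla f_1/|\nabla f_1|$.

By (b), such a $g$-pair lies in a \emph{cell}
\[
C_\sigma=\{F_1=0,\ \sigma_jF_j>0\text{ for }j\ge2\}.
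\]
At every point of this cell the sign vectors that occur are exactly $(\pm1,\sigma_2,\dots,\sigma_m)$. By (c), all cleave pairs in the cell are $g$-pairs with the same formula for $\nu$, and by (F3) they are dense in it. So near $(x_0,\nu_0,y_0)$ the set $\cB_g$ is a union of closures of cells, with $\nu=\nabla f_1/|\nabla f_1|$.

Fix one of these cells. By (c), both of its sign vectors occur in $G(z_0)$. A convex combination $b$ of the two corresponding vectors $w$ satisfies $dh_1(b)=0$ and $\sigma_jdh_j(b)>0$ for $j\ge2$. Use coordinates in which $h_1$ is affine. Moving $y$ in the direction $b$ preserves $F_1$ and increases each $\sigma_jF_j$. Hence near $z_0$
\[
\overline{C_\sigma}=\{F_1=0,\ \sigma_jF_j\ge0\text{ for }j\ge2\}.
\]
For small $\delta>0$ there is a ball $D$ about $y_0+\delta b$ on which $\sigma_jF_j(x,\cdot)>0$ for all $j\geq2$ and all $x$ near $x_0$. If $(x,y)\in\overline{C_\sigma}$ is close to $z_0$, the straight path from $y$ to $y+\delta b$ stays in the slice of $\overline{C_\sigma}$ over $x$. It ends in the convex set $D\cap\{h_1=-f_1(x)\}$, which also lies in this slice. Moreover, all the closed cells contain the point $(x,y(x))$ given by (d).

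We conclude that $\pi$ is open, and that each point of $\cB_g$ has a neighbourhood $N$ with the following property: each fibre of $\pi|_N$ lies in a single component of the fibre of $\pi$.

Thus $\pi^{-1}(x_0)$ has finitely many components. Cover each of them by finitely many such sets $N$, keeping the covers of different components disjoint. For $x$ near $x_0$ these sets cover $\pi^{-1}(x)$, by properness. By openness, an intersection of two of them that meets $\pi^{-1}(x_0)$ also meets $\pi^{-1}(x)$. So exactly one component of $\pi^{-1}(x)$ lies near each component of $\pi^{-1}(x_0)$. The components of the fibres therefore form a finite covering of $\tM$, which is trivial since $\tM$ is simply connected. This gives the sheets. The last assertion follows from the local formula for $\nu$.
\end{proof}

\begin{proposition}\label{prop:centre}
The set $\Gamma_*=\{g\ne1:\cB_g\ne\emptyset\}$ is a finite generating set of $\Gamma$, invariant under conjugation. Hence the centre of $\Gamma$ has finite index.
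\end{proposition}
\begin{proof}
If $(x,y)$ is a $g$-pair and $k\in\Gamma$, then $(kx,ky)$ is a $kgk^{-1}$-pair. So $\Gamma_*$ is invariant. Fix $x\in\tM$. By Lemma~\ref{lem:cover}, each $g\in\Gamma_*$ moves $x$ by at most $2\diam M$. So $\Gamma_*$ is finite.

Let $\Gamma'$ be the subgroup generated by $\Gamma_*$, and suppose that $\Gamma'\ne\Gamma$. The set of points equidistant from $\Gamma'x$ and $(\Gamma\setminus\Gamma')x$ separates $\tM$, so it has positive $\mathcal H^{n-1}$ measure. By (F3) it contains a point whose nearest points in $\Gamma x$ are $kx$ and $k'x$, with $k\in\Gamma'$ and $k'\notin\Gamma'$, and which projects to a cleave point. Then $k^{-1}k'\in\Gamma_*$, a contradiction.

Finally, the centre is the kernel of the action of $\Gamma$ on $\Gamma_*$ by conjugation.
\end{proof}

\subsection{Fibrations over the circle}
Suppose that $\Gamma\ne\{1\}$. Fix $g\in\Gamma_*$ and a sheet $\cB\subset\cB_g$. It defines a unit vector field $\nu$ on $\tM$, with flow $\varphi_t$, and a foliation tangent to $\nu^\perp$. The centre of $\Gamma$ permutes the sheets of $\cB_g$. So $\cB$ is preserved by a free abelian subgroup $\Gamma_0\subset\Gamma$ of finite index. Put $M_0=\tM/\Gamma_0$.

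Locally, one can \emph{slide} a piece of a leaf along the orbits of $\nu$ onto a nearby leaf. We show that repeated sliding does not distort lengths much.

\begin{lemma}\label{lem:slide}
There is a constant $C$ such that any composition of slidings changes the lengths of curves in leaves by a factor of at most $C$.
\end{lemma}
\begin{proof}
For $u\in\nu(x)^\perp$ put $\|u\|_*=\sup|\ip{v_1}{u}|$, where the supremum is over the $g$-pairs $(x,y)$ in $\cB$. Clearly $\|u\|_*\le|u|\diam M$.

For fixed $x$ these pairs form a nonempty manifold of dimension $n-1$. Since $\ip{v_1}{\nu}>0$, the projection of $v_1/|v_1|$ to $\nu^\perp$ determines $v_1/|v_1|$, and hence the cut point $y$. By invariance of domain these projections fill an open set, so they span $\nu^\perp$. Finitely many $g$-pairs suffice for this, and they persist when $x$ is perturbed. As $M_0$ is compact, $\|\cdot\|_*$ is uniformly equivalent to the Riemannian norm. It remains to show that sliding preserves $\|\cdot\|_*$.

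Near a point of $\cB$, use the notation of the proof of Lemma~\ref{lem:cover} and put $W_i=\{F_i=0\}$. The vector field
\[
Z=\bigl(\nabla f_1/|\nabla f_1|^2,\ -\nabla h_1/|\nabla h_1|^2\bigr)
\]
is tangent to $W_1$. Its flow is a product $\Phi_t=\phi_t\times\phi_t'$, where $\phi_t$ slides the leaves. At a cleave pair in $W_1$ the jump is $\lambda(\nabla f_1,\nabla h_1)$ for some $\lambda$, so \eqref{eq:jump} gives $ZE=-\lambda/2+\lambda/2=0$. Cleave pairs have full measure in $W_1$, and $E$ is Lipschitz. Hence $\Phi_t$ preserves $E|_{W_1}$.

Near a point of $W_1\cap W_j$, $j\ge2$, all four combinations of signs of $(F_1,F_j)$ occur. So such a pair is joined by at least four segments. At most two of their vectors $w$ have a given projection to $\ker dh_1$, so by (F1) the function $E|_{W_1}$ is not differentiable there. Its nondifferentiability set is null and invariant under the flow. Therefore $Z$ is tangent to $W_1\cap W_j$, since otherwise this hypersurface of $W_1$ would sweep out an open set. Thus $\Phi_t$ preserves the cells.

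Now fix $x$ and a small $t$. For almost every $y$ in the slice of a cell over $x$, both $(x,y)$ and $\Phi_t(x,y)$ are $g$-pairs. Differentiating $E\circ\Phi_t=E$ along $u\in\nu(x)^\perp$ gives
\[
\ip{v_1(\Phi_t(x,y))}{d\phi_t(u)}=\ip{v_1(x,y)}{u}.
\]
The fibre of $\cB$ over a point is compact, so finitely many such charts suffice for all nearby $x$. By continuity of $v_1$, short slidings do not decrease $\|\cdot\|_*$. The same applies to their inverses.
\end{proof}

\begin{proposition}\label{prop:fibre}
The manifold $M_0$ fibres over the circle.
\end{proposition}
\begin{proof}
We first straighten the foliation, in the manner of \cite{BH}. All balls of some fixed radius lie in boxes in which the leaves and the orbits are coordinate slices. By Lemma~\ref{lem:slide}, a sufficiently short path in a leaf stays within such a box when it is slid. So it can be slid for all time.

Let $x,x'$ be close. Take a short path in a leaf from $x$ to a point $\varphi_s(x')$ with small $s$, and slide it. We obtain paths from $\varphi_t(x)$ to $\varphi_{\theta(t)}(x')$, where $\theta=\theta_{x'x}$ is an increasing homeomorphism of $\R$; its inverse is $\theta_{xx'}$. Short loops in leaves remain closed under sliding. Hence $\theta_{x'x}$ does not depend on the short path, and $\theta_{x''x'}\circ\theta_{x'x}=\theta_{x''x}$ for three close points.

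Since $\tM$ is simply connected, composing these maps along a path from $x$ to a base point $x_*$ gives a homeomorphism $\Theta_x$ of $\R$ that depends only on $x$. The function $f(x)=\Theta_x(0)$ is continuous, and $f(\varphi_t(x))=\Theta_x(t)$. So $f$ increases from $-\infty$ to $\infty$ along every orbit. Also $f(kx)=\hat k(f(x))$ for $k\in\Gamma_0$, where $\hat k=\Theta_{kx_*}$ defines an action of $\Gamma_0$ on $\R$.

This action has no common fixed point $t_*$. Otherwise the time at which the orbit of $x$ reaches $\{f=t_*\}$ would be an unbounded continuous function on $M_0$. On the other hand, finitely many commuting increasing homeomorphisms of $\R$, each with a fixed point, have a common one. Indeed, iterating one of them or its inverse on a common fixed point of the others converges to such a point. So some $\hat k$ has no fixed point. After composing $f$ with an increasing homeomorphism, we may assume that the action contains the translation $t\mapsto t+1$.

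Poincar\'e's translation number is then a homomorphism $\ell\colon\Gamma_0\to\R$ with $|\hat k(t)-t-\ell(k)|\le1$ for all $k$ and $t$. Choose a smooth function $\Psi$ on $\tM$ with $\Psi(kx)=\Psi(x)+\ell(k)$. Then $\Psi-f$ is bounded. So for large $t_0$ we have $\Psi\circ\varphi_{t_0}>\Psi$ on a compact fundamental set, and hence everywhere. As in \cite{Sch}, the function $\int_0^{t_0}\Psi\circ\varphi_t\,dt$ has positive derivative along $\nu$. Its differential descends to a nowhere vanishing closed $1$-form on $M_0$. By Tischler's theorem \cite{Ti}, a closed manifold with such a form fibres over the circle.
\end{proof}

Lemmas~\ref{lem:H} and~\ref{lem:orient} and Propositions~\ref{prop:centre} and~\ref{prop:fibre} prove our main result. The case $n=1$ is trivial.

\begin{theorem}\label{thm:main}
Let $M$ be a closed connected smooth Riemannian manifold satisfying \textup{(H)}. This is the case if its MDS map is $1/2$-H\"older for some Borel probability measure of full support. Then:
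\begin{enumerate}[\rm(i)]
\item $M$ is orientable;
\item the centre of $\pi_1(M)$ has finite index;
\item either $M$ is simply connected, or some finite cover of $M$ with free abelian fundamental group fibres over the circle.
\end{enumerate}
\end{theorem}

\subsection{Aspherical manifolds and products of spheres}
\begin{corollary}\label{cor:asph}
A closed aspherical Riemannian manifold satisfying \textup{(H)} is homotopy equivalent to a torus. A closed manifold of nonpositive sectional curvature, with its normalized volume, has a $1/2$-H\"older MDS map if and only if it is a Riemannian product of circles.
\end{corollary}
\begin{proof}
By Schur's theorem, a group whose centre has finite index has a finite commutator subgroup. The fundamental group of a closed aspherical manifold is torsion free, so under (H) it is free abelian. This proves the first claim.

In nonpositive curvature, the flat torus theorem \cite[theorem~II.7.1]{BrH} now shows that $M$ is a flat torus. Let $n\ge2$, and take an interior point of a face of codimension two in the Voronoi tiling of its lattice. The nearest lattice points form a Delaunay cell of a planar lattice, which is a triangle or a rectangle. No pair is joined by exactly three segments, so it is a rectangle. Thus all dihedral angles of the Voronoi cell are right angles. The cell is therefore a box, and $M$ is a product of circles. The converse is known \cite{KST,MS}.
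\end{proof}

\begin{corollary}\label{cor:low}
For a closed connected smooth manifold $M$ of dimension $n\le3$, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item The MDS map is $1/2$-H\"older for some smooth metric and some measure of full support.
\item The MDS map is a $1/2$-snowflake for some smooth metric with its normalized volume.
\item $M$ is diffeomorphic to a product of spheres.
\end{enumerate}
If $n=4$, condition \textup{(a)} holds and $M$ is not simply connected, then $M$ is finitely covered by $\Sp^1\times\Sp^3$, $(\Sp^1)^2\times\Sp^2$ or $(\Sp^1)^4$.
\end{corollary}
\begin{proof}
The implication (c)$\Rightarrow$(b) is known \cite{KST,MS}, and (b)$\Rightarrow$(a) is trivial. Assume (a), so that Theorem~\ref{thm:main} applies. For $n\le2$, statement (c) follows from the classification of curves and surfaces.

Let $n=3$. If $M$ is simply connected, it is $\Sp^3$ by the Poincar\'e conjecture, proved by Perelman \cite{MT}. Otherwise $\pi_1(M)$ is infinite and has nontrivial centre, so it is not a nontrivial free product. By the same theorem $M$ is then prime. Being orientable, it is $\Sp^1\times\Sp^2$ or irreducible. In the latter case it is aspherical with fundamental group $\mathbb Z^3$, and so it is the torus \cite{Wa}.

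Let $n=4$. A finite cover of $M$ with free abelian fundamental group fibres over the circle, and we may take the fibre $N$ to be connected. Then $N$ is orientable, $\pi_1(N)$ is free abelian, and the monodromy acts trivially on $\pi_1(N)$. By the preceding paragraph, $N$ is $\Sp^3$, $\Sp^1\times\Sp^2$ or $(\Sp^1)^3$. The first two have finite smooth mapping class groups \cite{Ce,Ha}. A diffeomorphism of the third that acts trivially on $\pi_1$ is isotopic to the identity \cite{Wa}. So a power of the monodromy is isotopic to the identity, and a further finite cover is $\Sp^1\times N$.
\end{proof}

\end{document}
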